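# Minimal Generalizations of Clauses under Subsumption and Implication

Claude

*Autonomous unpublished manuscript*

**Abstract** When a clause is read as a sequence of literals, its minimal generalizations are of three kinds, given by term partitions. We determine all minimal generalizations under θ-subsumption, for general and for definite clauses with arbitrary function symbols. There is exactly one further kind, and a finite complete set exists iff the reduced clause is acyclic. For logical implication we consider non-tautological function-free clauses, with all clauses allowed as generalizations. We show that it is decidable whether such a clause has a finite complete set of minimal generalizations, and we compute the set when it exists. If the clause is moreover a Horn clause, the set exists iff the clause is logically equivalent to an acyclic one.

## 1 Introduction

Consider $C=P(f(x))\vee Q(f(x))$. Read as a sequence of literals, $C$ has two minimal generalizations, $C_1=P(y)\vee Q(y)$ and $C_2=P(f(u))\vee Q(f(v))$. In machine learning a clause is usually read as a set and ordered by θ-subsumption. Then neither is minimal, because $C_1\vee C_2$ lies strictly between each of them and $C$. We shall see that $C_1\vee C_2$ is the only minimal generalization of $C$, and that the similar clause $C'=P(f(x,y))\vee Q(f(x,y))$ has none.

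Which, then, are the minimal generalizations of a clause? And when do finitely many of them form a *complete* set, so that every proper generalization generalizes one of them? The following is known.

- For sequences, Nienhuys-Cheng [12], building on Plotkin [14] and Reynolds [16], found three kinds of minimal generalizations. Every generalization is reached by a finite chain of them.
- Under subsumption this fails. Van der Laag and Nienhuys-Cheng [8] gave clauses without any minimal generalization.
- For function-free clauses under subsumption the answer comes from the study of homomorphisms. Nešetřil and Tardif [11] characterized gaps by means of trees. The criterion for a finite complete set, also with distinguished elements, is acyclicity [1], [6]. Ten Cate and Dalmau [2] construct such a set in polynomial time for a fixed schema and number of distinguished elements.
- Under implication, function-free clauses have least generalizations [13]. We know of no earlier criterion for finite complete sets in this order.

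Function symbols cannot simply be flattened away. The flattened form $P(u)\vee Q(u)\vee\neg F(u,x,y)$ of $C'$ is acyclic and has a complete set, whereas $C'$ has no minimal generalization. This article proves the following.

- **Subsumption, arbitrary function symbols.** We list all minimal generalizations of any reduced clause, and show that the list is complete iff the body is acyclic (theorem 5). Sequences, general clauses and definite clauses are special cases. The same list is valid under implication if no predicate occurs with both signs (corollary 1).
- **Implication, non-tautological function-free clauses.** Here recursion is allowed, and generalizations range over all clauses. The existence of a finite complete set is decidable, and the minimal generalizations are then computable (theorems 6 and 7). For Horn clauses such a set exists iff the clause is logically equivalent to an acyclic one (theorems 8 and 9).

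Theorem 1 is quoted from [12], and lemmas 1–3 are versions of known facts. The function-free case of theorems 3 and 4 is essentially in [2], [11], whose ideas we adapt. Other borrowed ideas are credited where they are used.

## 2 Clauses and their graphs

We use a first order language without equality. The substitution $\{x/t\}$ replaces $x$ by $t$, and $\theta\pi$ means first $\theta$ and then $\pi$.

### 2.1 Ordering clauses

**Definition.** A *clause* is a pair $C=(H;B)$, where the *head* $H$ is a finite sequence of literals and the *body* $B$ is a finite set of literals. A clause $D=(G;A)$ *subsumes* $C$, denoted by $D\ge C$, if $G\theta=H$ and $A\theta\subseteq B$ for some $\theta$. If moreover $C\not\ge D$, we write $D>C$ and call $D$ a *proper generalization* of $C$.

This covers three orders at once.

1) If $B$ is empty, we have the order on sequences of [12].
2) If $H$ is empty, we have θ-subsumption on general clauses.
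3) If $H$ is one atom and $B$ consists of negative literals, we have θ-subsumption on definite clauses.

In each case the generalizations of $C$ have the same form as $C$.

**Definition.** $D>C$ is a *minimal generalization* of $C$ if there is no $E$ with $D>E>C$. A set of proper generalizations of $C$ is *complete* if every proper generalization of $C$ subsumes one of its members. We use the same words with implication $\models$ in place of $\ge$.

The least general members of a finite complete set still form a complete set, and up to equivalence they are exactly the minimal generalizations.

The variables of $H$ are the *head variables*, and all others are *local*. If the head of a clause is a variant of $H$, we rename the clause so that its head is $H$. Substitutions between such clauses fix the head variables.

A clause is *reduced* if there is no $\theta$ with $H\theta=H$ and $B\theta\subsetneq B$. Applying such substitutions as long as possible turns any clause into an equivalent reduced one.

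**Lemma 1.** Let $C=(H;B)$ be reduced and let $E$ have head $H$. If $E\ge C$ by $\pi$ and $C\ge E$, then $C\ge E$ by some $\tau$ with $x\tau\pi=x$ for every variable $x$ of $C$. Such a $\tau$ takes the local variables of $C$ to distinct local variables of $E$.

*Proof.* Let $C\ge E$ by $\tau_0$. Since $C$ is reduced, $\tau_0\pi$ permutes $B$. Some power $(\tau_0\pi)^k$ with $k\geq1$ therefore fixes every literal, and hence every variable, of $C$. Put $\tau=(\tau_0\pi)^{k-1}\tau_0$. The last statement follows from $x\tau\pi=x$, because $\pi$ fixes the head variables. ∎

### 2.2 Components and sparse copies

**Definition.** The *graph* of a set $X$ of literals has as nodes the literals and the local variables of $X$. It has one edge between $x$ and $L$ for each occurrence of $x$ in $L$, at any depth. The literals of a connected component form a *component* of $X$. We call $X$ *acyclic* if the graph is a forest. Two parallel edges count as a cycle.

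Different components share no local variables, so substitutions for them can be chosen independently. The next lemma is a form of the sparse incomparability lemma [4], [10].

**Lemma 2.** For every finite set $X$ of literals and all $n,g\geq1$ there are a finite set $X'$ with new local variables and a substitution $\pi$ with the following properties.

1) $\pi$ takes local variables to local variables, fixes the head variables, and $X'\pi=X$.
2) Every set of at most $g$ literals of $X'$ is acyclic.
3) If at most $n$ different terms occur in $A$ and $X'\theta\subseteq A$, then $X\theta'\subseteq A$ for some $\theta'$ which agrees with $\theta$ on the head variables.

*Proof.* Let $X$ have $k$ local variables, and number their occurrences $1,\dots,h$. By Erdős and Hajnal [3] there is a finite hypergraph, with hyperedges of size $\max(h,2)$, which has no cycle through at most $g$ hyperedges and has a monochromatic hyperedge under every colouring with $(n+1)^k$ colours. Order each hyperedge as $e=(e_1,e_2,\dots)$. Form $X_e$ from $X$ by replacing the $i$-th occurrence, say of $x$, by a new variable $(x,e_i)$. Let $X'$ be the union of all $X_e$, and put $(x,p)\pi=x$. Then 1) holds.

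Each vertex of $e$ is used for at most one occurrence in $X_e$, so the graph of $X'$ has no parallel edges. Given a cycle in this graph, assign to each of its literals a hyperedge which produces it. Consecutive literals get different hyperedges, and consecutive variables have different vertices. We obtain a closed walk without backtracking in the incidence graph of the hypergraph. Hence the cycle has more than $g$ literals, which is 2).

For 3), colour a vertex $p$ by the partial function $x\mapsto(x,p)\theta$, defined when $(x,p)$ occurs in $X'$. On a monochromatic hyperedge $e$, all occurrences of $x$ receive the same value in $X_e\theta$. This value defines $x\theta'$. ∎

We call $X'$ a *sparse copy* of $X$.

## 3 Minimal generalizations under subsumption

Throughout this section $C=(H;B)$ is reduced. For each term $s$ occurring in $B$, at any depth, we take a new variable $y_s$.

### 3.1 Generalizing the head

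**Minimal generalizations of the first, second and third kind**

A *step* of $H$ is a sequence $H'$ obtained by replacing occurrences of a term $t$ by a new variable $z$, in one of the following ways.

1) $t$ is a constant, and a non-empty set of its occurrences is replaced.
2) $t$ is a variable, and a non-empty proper subset of its occurrences is replaced.
3) $t=f(v_1,\dots,v_m)$ occurs in $H$, where $m\ge1$ and the $v_i$ are distinct variables which occur in $H$ only inside occurrences of $t$. All occurrences of $t$ are replaced.

**Theorem 1** ([12], theorems 7–10). In the order on sequences, every step is a minimal generalization of $H$, and every proper generalization of $H$ subsumes a step.

**Definition.** Steps of the first and second kind are *admissible*. A step of the third kind is *admissible* if in $B$, too, the $v_i$ occur only inside occurrences of $t$.

**Construction.** Given a step $H'$, let $\pi$ replace $z$ by $t$ and each $y_s$ by $s$. Let $B'$ consist of all literals $L$ with $L\pi\in B$ whose variables are among the $y_s$ and the variables of $H'$. Put $C[H']=(H';B')$.

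Each such $L$ comes from a literal of $B$ by replacing term occurrences by variables from a finite set, so $B'$ is finite. Clearly $C[H']>C$.

**Theorem 2.** Let $H'$ be a step of $H$.

1) If $D=(G;A)\ge C$ and $G\ge H'$, then $D\ge C[H']$.
2) If $H'$ is admissible, then $C[H']$ is a minimal generalization of $C$.
3) Otherwise there is an $E$ with head $H$ such that $C[H']>E>C$.

*Proof.* 1) Let $D\ge C$ by $\theta$, and let $G\rho=H'$. Define $\eta$ as $\rho$ on the variables of $G$, and put $w\eta=y_{w\theta}$ for local $w$. Since $G\rho\pi=H=G\theta$, we have $\eta\pi=\theta$ on all variables of $D$. Thus $A\eta\subseteq B'$.

2) Let $C[H']\ge D\ge C$. By theorem 1 the head of $D$ is a variant of $H'$ or of $H$. In the first case $D\ge C[H']$ by 1). In the second case let $D=(H;A)$ and let $C[H']\ge D$ by $\eta$. Then $z\eta=t$, and $\eta$ fixes the other variables of $H'$.

Given $L\in B$, replace each local $x$ by $y_x$. For a step of the third kind, also replace each occurrence of $t$ by $z$. By admissibility the result $L'$ lies in $B'$, so $L'\eta\in A$. But $L'\eta$ is $L$ with each local $x$ replaced by $y_x\eta$. Hence $C\ge D$.

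3) Put $E=(H;B'\{z/t\})$. Then $C[H']>E$, and $E\ge C$ by $\pi$. The $v_i$ do not occur in $B'$, so in $E$ they occur only inside $t$. Suppose $C\ge E$, and take $\tau$ from lemma 1. Some $L\in B$ has an occurrence of a $v_i$ outside all occurrences of $t$. In $L\tau$ this position again holds $v_i$, and so lies inside an occurrence of $t$. As $t\pi=t$, the same is true in $L\tau\pi=L$. This is a contradiction. ∎

### 3.2 Generalizing the body

**Minimal generalizations of the fourth kind**

**Construction.** Let $T$ be an acyclic component of $B$. We use the following variables:

- the head variables;
- $y_s$, for each $s$ which is not a local variable of $T$;
- a new variable $x_L$, for each $L\in T$ and each local variable $x$ of $L$.

Put $y_s\pi=s$ and $x_L\pi=x$. For $L\in T$, let $L^\sharp$ be $L$ with each local $x$ replaced by $x_L$. The clause $C[T]$ has head $H$. Its body consists of all literals $M$ in these variables with $M\pi\in B$, except the literals $L^\sharp$.

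**Theorem 3.** Let $T$ be an acyclic component of $B$.

1) $C[T]>C$. Moreover $(H;B-T)\ge C[T]$ and $(H;T)\not\ge C[T]$.
2) If $D=(H;A)\ge C$ and $(H;T)\not\ge D$, then $D\ge C[T]$.
3) $C[T]$ is a minimal generalization of $C$.

*Proof.* 1) We have $C[T]\ge C$ by $\pi$, and $(H;B-T)\ge C[T]$ by $x\mapsto y_x$. Both remaining claims follow once $C\not\ge C[T]$.

Suppose $C\ge C[T]$ and take $\tau$ from lemma 1. For each local variable $x$ of $T$ we have $x\tau=x_{d(x)}$ for some literal $d(x)$ containing $x$. For each $L\in T$ we have $L\tau\ne L^\sharp$, so some local $x$ in $L$ has $d(x)\ne L$. The graph of $T$ thus has an edge $\{x,d(x)\}$ for each variable and a further edge for each literal. It has at least as many edges as nodes, which is impossible in a tree.

2) Let $D\ge C$ by $\theta$. Root the graph of $T$ at a literal $R$, and let $T_L$ be the set of literals at or below $L$. For $L\neq R$, say that $L$ *fits* at $w$ if some substitution fixing the head variables maps $T_L$ into $A$ and the parent of $L$ to $w$.

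Let $\eta$ fix the head variables. For a local variable $w$ of $D$, define $w\eta$ as follows.

- If $w\theta$ is not a local variable of $T$, put $w\eta=y_{w\theta}$.
- If $w\theta=x$ is one, and some child $L$ of $x$ does not fit at $w$, put $w\eta=x_L$ for one such $L$.
- If $w\theta=x$ is one, and all children of $x$ fit at $w$, put $w\eta=x_P$, where $P$ is the parent of $x$.

Then $\eta\pi=\theta$. It remains to exclude $M\eta=L^\sharp$ with $M\in A$ and $L\in T$.

Suppose this happens. The substitution $\eta$ takes local variables to local variables, and no local variable occurs twice in $L$. Hence $M$ is $L$ with each local $x$ replaced by a variable $w_x$ such that $w_x\eta=x_L$. If $x$ is a child of $L$, this equation says that all children of $x$ fit at $w_x$. These substitutions combine into one which maps $T_L$ into $A$ and $L$ to $M$. If $L=R$, we get $(H;T)\ge D$, contrary to the hypothesis. Otherwise $L$ fits at $w_x$, where $x$ is the parent of $L$. This contradicts $w_x\eta=x_L$.

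3) Let $C[T]\ge D\ge C$. We may assume that $D$ has head $H$. If $(H;T)\not\ge D$, then $D\ge C[T]$ by 2). Otherwise both $(H;T)$ and $(H;B-T)$ subsume $D$, so $C\ge D$. ∎

Components with a cycle give no minimal generalization.

**Theorem 4.** Let $T$ be a component of $B$ which is not acyclic. If $D=(H;A)\ge C$ and $(H;T)\not\ge D$, then $D>E>C$ for some $E$.

*Proof.* Let $T'$ be a sparse copy of $T$, with $g=|T|$ and with $n$ at least the number of terms in $A$. Put $E=(H;A\cup T')$. Then $D\ge E\ge C$, and $E\not\ge D$ by lemma 2.

Suppose $C\ge E$ and take $\tau$ from lemma 1. Then $T\tau$ has the same graph as $T$. It is connected, and $A$ and $T'$ share no local variables, so $T\tau\subseteq A$ or $T\tau\subseteq T'$. The first contradicts the hypothesis. The second contradicts the choice of $g$. ∎

### 3.3 The list of all minimal generalizations

**Theorem 5.** Let $C=(H;B)$ be a reduced clause, with arbitrary function symbols.

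1) Up to equivalence, the minimal generalizations of $C$ are exactly the clauses $C[H']$, for admissible steps $H'$, and the clauses $C[T]$, for acyclic components $T$ of $B$.
2) If $B$ is acyclic, these clauses form a complete set. If not, $C$ has no finite complete set.

*Proof.* The listed clauses are minimal by theorems 2 and 3. Let $D>C$. If the head of $D$ is not a variant of $H$, then $D\ge C[H']$ for some step $H'$, by theorems 1 and 2. So by theorem 2, in every case $D$ subsumes a listed clause $C[H']$, or $D\ge E>C$ for some $E$ with head $H$.

In the latter case $(H;T)\not\ge E$ for some component $T$. If $T$ is acyclic, then $D\ge E\ge C[T]$ by theorem 3. If not, $D$ is not minimal by theorem 4. This proves 1) and the first half of 2).

Now let a component $T$ have a cycle. Since $C$ is reduced, $D=(H;B-T)>C$. Because of its head, $D$ subsumes no $C[H']$. For an acyclic component $T_1$ we have $(H;T_1)\ge D$, so $D\not\ge C[T_1]$ by theorem 3. Thus $D$ subsumes no minimal generalization, and no finite complete set exists. ∎

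**Remark.**

1) If $B$ is empty, every step is admissible and we have the three kinds of [12].
2) Different components give inequivalent clauses by theorem 3. Different steps give inequivalent clauses too, except that complementary subsets in the second kind give variants. Let $n_a$ and $n_x$ count the occurrences in $H$ of its constants and variables. The number of minimal generalizations is then
$$\sum_a(2^{n_a}-1)+\sum_x(2^{n_x-1}-1)+p+q,$$
where $p$ counts the admissible steps of the third kind and $q$ the acyclic components.
3) If each literal of $B$ has at most $\ell$ term occurrences, each listed body has at most $|B|(|B|+3)^\ell$ literals. Exponential growth in $\ell$ is unavoidable. The general clause $P(a,\dots,a)$ has one minimal generalization, consisting of the $2^\ell-1$ other atoms $P(s_1,\dots,s_\ell)$ with $s_i\in\{a,y\}$. That clause is reduced, so by lemma 1 no equivalent clause is shorter.

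**Example.** Among definite clauses, $P(f(v))\leftarrow Q(f(v))$ has two minimal generalizations. After reduction they are $P(z)\leftarrow Q(z),Q(f(w))$, of the third kind, and $P(f(v))\leftarrow Q(f(w))$, of the fourth kind. For $P(f(v))\leftarrow Q(v)$ the step of the third kind is not admissible, and only $P(f(v))\leftarrow Q(w)$ remains.

We recall two facts about implication [7], [13]. Let $D\models C$, where $C$ is not a tautology. Then every literal of $D$ subsumes a literal of $C$. If moreover no predicate occurs in $D$ with both signs, then $D\ge C$.

**Corollary 1.** If no predicate occurs in $C$ with both signs, theorem 5 holds also under implication, both among general clauses and among definite clauses.

*Proof.* By the first fact, no clause which implies $C$ has a predicate with both signs. By the second, the two orders agree on these clauses. ∎

## 4 Minimal generalizations under implication

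In this section clauses are sets of literals, so all variables are local. We fix a function-free clause $C$ which is not a tautology. It may contain constants. A clause which implies $C$ is function-free and uses only the predicates and constants of $C$, so we consider only such clauses.

### 4.1 Templates

**Definition.** A *frame* is a finite non-empty set of variables and constants which contains the constants of $C$. A *template* on a frame $U$ is a clause with terms in $U$ which contains every atom on $U$ with at least one sign. It is a *diagram* if it contains every such atom with exactly one sign. A template $K$ is *safe* if $C\not\ge K$.

A diagram describes a structure with domain $U$, in which exactly the literals of the diagram are false. A clause is false in this structure iff it subsumes the diagram. A template may contain an atom with both signs, much like the undetermined entries of a matrix partition [5].

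We also use Plotkin's product $D\times E$ [14]. Its terms are $\langle s,t\rangle$, where $\langle c,c\rangle=c$ for a constant $c$ and all other pairs are distinct variables. It contains $\pm P(\langle s_1,t_1\rangle,\dots,\langle s_r,t_r\rangle)$ whenever $\pm P(\bar s)\in D$ and $\pm P(\bar t)\in E$ with the same sign. A clause subsumes $D\times E$ iff it subsumes both $D$ and $E$.

**Lemma 3.**

1) Let the frame $U$ contain the terms of $E$. Then $D\models E$ iff $D$ subsumes every diagram on $U$ which contains $E$. In particular, implication is decidable here.
2) Let $D$ not be a tautology. Then $C\not\models D$ iff $D$ subsumes a safe template.
3) One can compute a non-tautological $N$ such that $D\models C$ iff $D\ge N$.

*Proof.* 1) The clause $E$ is false in each such diagram, which gives one direction. Conversely, let a structure falsify $E$ under an assignment, extended to $U$. The literals on $U$ which are false under it form a diagram containing $E$. If $D$ subsumes this diagram, then $D$ is false in the structure.

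2) If $C\not\models D$, then 1) gives a safe diagram containing $D$. Conversely, let $D\theta\subseteq K$ with $K$ safe. Take a frame $U$ for $D$, and extend $\theta$ to a map from $U$ into the frame of $K$. Add to $D$ each atom on $U$ which does not yet occur in it, with a sign for which its image lies in $K$. The resulting diagram subsumes $K$, so it is safe. By 1), $C\not\models D$.

3) Let $N$ be the product of all diagrams containing $C$ on a fixed frame for $C$. There is at least one such diagram. Now use 1). ∎

The clause $N$ is a self-saturation in the sense of [9]; see also [13].

### 4.2 A criterion

If $v$ and $w$ are distinct variables of a template $K$, then $K\{w/v\}$ is a template on a smaller frame. This is the reason for allowing both signs: we can identify variables one pair at a time.

**Definition.** Two variables $v,w$ of a safe template $K$ *conflict* if $K\{w/v\}$ is not safe. A *clique* is a set of pairwise conflicting variables of a safe template.

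**Theorem 6.** The following are equivalent.

(*a*) $C$ has a finite complete set under implication.

(*b*) There is a finite set $\mathcal K$ of safe templates such that every safe template subsumes a member of $\mathcal K$.

(*c*) The sizes of cliques are bounded.

*Proof.* (*c*)⇒(*b*). In a safe template, identify a pair of non-conflicting variables, and repeat as long as possible. The template stays safe, and in the end its variables form a clique. So we can take for $\mathcal K$ all safe templates, up to renaming, whose number of variables is within the bound.

(*b*)⇒(*a*). Let $K\in\mathcal K$. The clause $N\times K$ subsumes $N$, so it implies $C$ and is not a tautology. It subsumes $K$, so $C$ does not imply it, by lemma 3. Any proper generalization of $C$ subsumes $N$ and some $K\in\mathcal K$, and hence subsumes $N\times K$. Thus the clauses $N\times K$ form a complete set.

(*a*)⇒(*c*). We use the colouring by functions with which [11] passes from gaps to dualities. Let $F_1,\dots,F_l$ be a complete set, and choose safe diagrams $M_i\supseteq F_i$. Let $K$ be a safe template. The clause $C\times K$ subsumes $C$, so it is not a tautology, and by lemma 3 it is a proper generalization of $C$. It therefore implies some $F_i$, and so $(C\times K)\theta\subseteq M_i$ for some $\theta$. Extend $\theta$ so that it maps every pair $\langle t,s\rangle$ into the frame of $M_i$.

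Colour each variable $v$ of $K$ by the function $x\mapsto\langle x,v\rangle\theta$ on the variables of $C$. The number of colours has a bound independent of $K$. It suffices to show that two variables $v,w$ of the same colour do not conflict.

Suppose $C\alpha\subseteq K\{w/v\}$, and put $x\gamma=\langle x,x\alpha\rangle\theta$. Let $L=\pm P(t_1,\dots,t_r)\in C$. Then $L\alpha=L'\{w/v\}$ for some $L'=\pm P(s_1,\dots,s_r)\in K$. If $t_j$ is a constant, then $s_j=t_j$. If $t_j$ is a variable, then either $s_j=t_j\alpha$, or $s_j=w$ and $t_j\alpha=v$. In all cases $\langle t_j,s_j\rangle\theta=t_j\gamma$. Hence $C\gamma\subseteq M_i$, although $M_i$ is safe. ∎

### 4.3 Deciding the criterion

Let $C$ have $k$ variables and maximal arity $r$, and put $d=2\max(k,r,1)$. For a finite set $J$ of integers, let $U_J$ consist of

- the constants of $C$;
- a variable $v_i$ for each $i\in J$;
- a variable $p_{i,j,x}$ for all $i<j$ in $J$ and each variable $x$ of $C$.

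We write $K|J$ for the set of literals of $K$ whose terms lie in $U_J$, and $[m]$ for $\{1,\dots,m\}$.

**Definition.** An *obstruction* is a safe template $K$ on $U_{[d]}$ with the following properties.

1) For $J,J'\subseteq[d]$ of equal size, the increasing bijection from $J$ to $J'$ carries $K|J$ onto $K|J'$.
2) $C\ge(K|\{1,2\})\{v_2/v_1\}$.

There are only finitely many templates on $U_{[d]}$, and each can be tested.

**Theorem 7.** A non-tautological function-free clause $C$ has a finite complete set under implication iff there is no obstruction. Hence this property is decidable. When it holds, all minimal generalizations of $C$ can be computed.

*Proof.* We follow Ramsey's method [15] of finding a homogeneous part and stretching it.

Let $K$ be an obstruction and let $m\ge d$. A literal on $U_{[m]}$ mentions at most $2r\le d$ indices. Put it in $K_m$ iff an increasing renumbering of its indices into $[d]$ turns it into a literal of $K$. By 1) the choice of renumbering does not matter. Then $K_m$ is a template, and $K_m|J$ is a copy of $K|[e]$ whenever $|J|=e\le d$. An instance of $C$ inside $K_m$ would mention at most $2k\le d$ indices, and so would give an instance inside $K$. Hence $K_m$ is safe. By 2), $v_1,\dots,v_m$ is a clique. As $m$ is arbitrary, theorem 6 shows that there is no finite complete set.

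Conversely, let $w_1,\dots,w_m$ be a clique in a safe template $K$. For $i<j$ choose $\alpha_{ij}$ with $C\alpha_{ij}\subseteq K\{w_j/w_i\}$. Put $v_i\varphi=w_i$ and $p_{i,j,x}\varphi=x\alpha_{ij}$. Let $K'$ be the set of literals $L$ on $U_{[m]}$ with $L\varphi\in K$. This is a template, and it is safe because it subsumes $K$. We claim that
$$C\ge(K'|\{i,j\})\{v_j/v_i\}\qquad\text{for all } i<j.$$

Put $x\alpha=v_i$ if $x\alpha_{ij}=w_i$, and $x\alpha=p_{i,j,x}$ otherwise. For $L\in C$ choose $L'\in K$ with $L\alpha_{ij}=L'\{w_j/w_i\}$. In $L\alpha$, change $v_i$ to $v_j$ at the positions where $L'$ has $w_j$. The result is mapped to $L'$ by $\varphi$, so it lies in $K'|\{i,j\}$. Applying $\{v_j/v_i\}$ to it gives back $L\alpha$. This proves the claim.

For each $e\le d$, colour every $e$-element set $J\subseteq[m]$ by $K'|J$, renumbered increasingly to $[e]$. The number of colours depends only on $C$. By Ramsey's theorem there is an $m_0$, computable from $C$, with the following property. If $m\ge m_0$, then some $d$-element set $Z$ has all its subsets of equal size coloured alike. Then $K'|Z$, renumbered, is an obstruction.

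So if there is no obstruction, every clique has fewer than $m_0$ elements. By the proof of theorem 6, the clauses $N\times K$ form a complete set, where $K$ ranges over the safe templates with fewer than $m_0$ variables. We select the least general of them by lemma 3. ∎

### 4.4 Acyclic clauses and Horn clauses

For Horn clauses the criterion takes the same shape as in theorem 5. One half holds for all clauses, and uses the types familiar from tree dualities [4], [11].

**Theorem 8.** A non-tautological function-free acyclic clause has a finite complete set under implication.

*Proof.* Let $K$ be a safe template. The *type* of a variable $v$ is the set of pairs $(T,x)$, with $T\subseteq C$ and $x$ a variable of $T$, such that some substitution maps $T$ into $K$ and $x$ to $v$. The number of types depends only on $C$. By theorem 6 it suffices to show that variables $v,w$ of the same type do not conflict.

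We prove the following by induction on $|T|$. If $T\subseteq C$ is connected, $x$ is a variable of $T$, and $T\alpha\subseteq K\{w/v\}$, then some substitution maps $T$ into $K$ and $x$ to $x\alpha$.

If $x$ occurs in several literals, then $T$ is a union of smaller connected sets which share only $x$, and we combine their substitutions. Otherwise $x$ occurs in one literal $L$. No variable is repeated in $L$, so there is a $\beta$ with $L\beta\in K$ and $L\beta\{w/v\}=L\alpha$. For each variable $y$ of $L$, the terms $y\beta$ and $y\alpha$ are equal or have the same type. For $y\ne x$, consider the part of $T-\{L\}$ attached to $y$, if any. By induction it maps into $K$ with $y\mapsto y\alpha$, and hence also with $y\mapsto y\beta$. Together with $\beta$, these substitutions map $T$ into $K$ with $x\mapsto x\beta$. Hence $T$ also maps into $K$ with $x\mapsto x\alpha$.

Finally, $K$ and $K\{w/v\}$ have the same ground literals. Treating each component separately, we see that $C\ge K\{w/v\}$ would give $C\ge K$. ∎

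**Theorem 9.** A non-tautological function-free Horn clause has a finite complete set under implication iff it is logically equivalent to an acyclic clause.

*Proof.* One direction is theorem 8. For the other, let $C$ have a finite complete set. If $C$ has no positive literal, or one of arity 0, corollary 1 applies. So let
$$C=R(u_1,\dots,u_r)\leftarrow B,$$
where $r\ge1$ and $B$ now denotes a set of atoms. Write $X\vdash A$ if $C\models(A\leftarrow X)$. On any frame for $X$, the atoms $A$ with $X\vdash A$ form a model of $C$ which contains $X$.

Take $\mathcal K$ from theorem 6, and let its frames have at most $n$ elements. Lemma 3 gives:

(∗) If $D\ge C$ and $D$ subsumes no member of $\mathcal K$, then $C\models D$.

(1) *Separating the arguments of $R$.* Let a superscript $j$ denote the $j$-th copy of the variables, and put
$$C^*=R(u_1^1,\dots,u_r^r)\leftarrow B^1\cup\dots\cup B^r .$$
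Clearly $C^*\ge C$. We show that $C\models C^*$.

Let $C$ have $k$ variables, take $m>(r-1)n^k$, and put $X=B^1\cup\dots\cup B^m$. Let $D$ consist of the negations of the atoms in $X$ and all atoms $R(u_1^{j_1},\dots,u_r^{j_r})$ with $j_1<\dots<j_r\le m$. Then $D\ge C$. A substitution from $D$ into some $K\in\mathcal K$ would give the same values to $r$ of the copies, and so would show $C\ge K$. Hence $C\models D$ by (∗). Applying this to the model generated by $X$, we find $X\vdash R(u_1^{j_1},\dots,u_r^{j_r})$ for some $j_1<\dots<j_r$. Sending each superscript $j_i$ to $i$ and all others to 1 gives $C\models C^*$.

We may therefore replace $C$ by the equivalent clause $C^*$, and choose $\mathcal K$ and $n$ anew. Now $B=B_1\cup\dots\cup B_r$, where the pairs $(u_i,B_i)$ have no variables in common.

(2) *Replacing the body by trees.* Call a term $t$ of $C$ *$i$-good* if there is a *witness* $(F,s)$, consisting of a finite acyclic set $F$ of atoms and a term $s$, such that

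- some substitution which takes variables to variables maps $F$ into $B$ and $s$ to $t$;
- for some $\beta$ with $u_i\beta=s$, we have $F\vdash A$ for all $A\in B_i\beta$.

Because the pairs $(u_i,B_i)$ share no variables, witnesses $(F_i,s_i)$ for $i=1,\dots,r$ give $F_1\cup\dots\cup F_r\vdash R(s_1,\dots,s_r)$.

Let $D$ be a sparse copy of $C$ for the numbers $n$ and $g=|C|$, with $D\pi=C$. By lemma 2 and (∗), $C\models D$. Let $X$ be the set of atoms negated in $D$. On the terms of $D$ define
$$Y=X\cup\{R(s_1,\dots,s_r)\mid s_j\pi\text{ is $j$-good for every } j\}.$$

We show that $Y$ is a model of $C$. Let $B\beta\subseteq Y$. The set $F_0=B\beta\cap X$ is acyclic by the choice of $g$. Every other atom of $B\beta$ is some $R(s_1,\dots,s_r)$ with each $s_j\pi$ $j$-good. For each such atom and each $j$, take a fresh copy of a witness for $s_j\pi$ and identify its distinguished term with $s_j$. These two terms are both variables or the same constant. Let $F$ be the union of $F_0$ and all these copies.

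Each copy shares at most one variable with the rest, so $F$ is acyclic. The substitutions of the witnesses combine with $\pi$ to map $F$ into $B$. Moreover $F\vdash A$ for every $A\in B\beta$. Thus $(F,u_i\beta)$ is a witness that $u_i\beta\pi$ is $i$-good, for every $i$. Hence $R(u_1,\dots,u_r)\beta\in Y$, as required.

Since $C\models D$ and $X\subseteq Y$, the set $Y$ contains a positive literal of $D$. Its image under $\pi$ is $R(u_1,\dots,u_r)$. It is not in $X$, because $C$ is not a tautology. Therefore each $u_i$ is $i$-good. Take witnesses $(F_i,s_i)$ without common variables. The clause
$$R(s_1,\dots,s_r)\leftarrow F_1\cup\dots\cup F_r$$
is acyclic, subsumes $C$, and is implied by $C$. ∎

**Example.** The clause $P(y)\leftarrow P(x),E(x,y)$ is acyclic, so it has a finite complete set under implication. The transitivity clause $R(x,z)\leftarrow R(x,y),R(y,z)$ has none, because it does not imply its clause $C^*$.

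The two orders can give different answers. Consider
$$C=R(x,y)\leftarrow R(p,x),R(x,s),R(p,q),R(q,s),P(q).$$
As a general clause, $C$ is reduced, connected and not acyclic. So it has no minimal generalization under subsumption. However, it is subsumed by the acyclic clause
$$R(x,y)\leftarrow R(x,s'),R(p,q),R(q,s),P(q),$$
and it also implies that clause. To see this, first apply $C$ with $\{x/q\}$ to get $R(q,y)$ for every $y$, and then apply it with $\{p/q,s/s'\}$. Hence $C$ has a finite complete set under implication.

**Remark.** When there is no finite complete set under implication, theorems 6–9 do not list the minimal generalizations that may still exist.

With function symbols and recursion, even recognizing a minimal generalization is undecidable. Let $C_1,C_2$ have no common variables, let $C_2$ not be a tautology, and let $q$ be a new atom of arity 0. A clause which implies $C_2\vee q$ either contains $q$ or implies $C_2$. Hence $C_2$ is a minimal generalization of $C_2\vee q$. It follows that $C_1\vee C_2$ is a minimal generalization of $C_2\vee q$ iff $C_1\models C_2$, and this is undecidable [17].

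## 5 Application

A bottom-up learner, for instance one based on inverse resolution, generalizes a clause $C$ as long as no negative example is covered. It needs to know which steps to try and when to stop.

Under subsumption, theorem 5 settles this for a reduced clause $C=(H;B)$ which subsumes none of finitely many negative examples. If $B$ is acyclic, the learner tests the listed clauses. If each of them subsumes a negative example, then so does every proper generalization of $C$.

If a component $T$ has a cycle, the learner can never stop at $C$. Replace $T$ by a sparse copy, with $g=|T|$ and with $n$ at least the number of terms in any example. The result is a proper generalization by the proof of theorem 4, applied to $D=(H;B-T)$. By lemma 2 it still subsumes no negative example. For function-free clauses this corresponds to results on characterization by examples in [1], [2].

Under implication, theorem 7 tells the learner whether a non-tautological function-free clause, recursive or not, has a finite set of steps which misses no generalization. If it has, the theorem supplies these steps.
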